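\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bR{\mathbb R}\def\bN{\mathbb N}\def\bE{\mathbb E}\def\bK{\mathbb K}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cK{\mathcal K}
\def\cP{\mathcal P}\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\cU{\mathcal U}\def\fP{\mathfrak P}\def\sL{\mathsf L}\def\one{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\vsup}{v-sup}
\DeclareMathOperator*{\med}{lim\,med}
\DeclareMathOperator{\cl}{cl}

\title{Vector-valued robust control under nondominated uncertainty:\\
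Bellman's principle and the axioms it needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textsc{Abstract:} We consider finite horizon robust control with a bounded Borel vector-valued loss, ordered component-wise. Strategies are universally measurable. The one-step sets of models need only have analytic graphs, so there may be no reference measure. We prove three results on the set-valued Bellman's principle.

First, suppose that the problem is convex and lower semicontinuous in the controls, and that a medial limit exists, as it does under the Continuum Hypothesis. Then the strong principle holds and the whole efficient frontier is attained. The frontier solves a scalar Bellman equation in which the weights of the objectives are updated by likelihood ratios. Second, it is consistent with ZFC that even the weak principle fails, by a fixed margin, for two affine objectives and three periods. Hence Bellman's principle for convex problems is independent of ZFC. Third, without convexity, the assertion that the weak principle always holds is equiconsistent with an inaccessible cardinal. Its restriction to two objectives, two actions and three periods already implies that all projective sets are measurable.

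\medskip
\noindent\textsc{Keywords:} set-valued control; Knightian uncertainty; nondominated models; Bellman's principle; medial limit; measurable selection; independence.

\noindent\textsc{MSC2020:} Primary 90C39; Secondary 90C29, 93E20, 03E35, 28B20.
}

\section{Introduction}

A controller who faces Knightian uncertainty knows a family of possible laws for the system, and the robust approach guards against the worst of them. Families described by moment bounds, support constraints or Wasserstein balls are typically \emph{nondominated}: no single probability measure dominates all their members. For scalar criteria, the standard discrete time framework for such families is that of Bouchard and Nutz \cite{BN15}. The one-step sets of laws have analytic graphs, and strategies are universally measurable. With finitely many actions, or with a convex loss, backward induction over upper semianalytic functions proves Bellman's equation from the usual axioms of set theory (ZFC); cf.\ \cite{BS78,BN15,Nut16}.

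With several objectives, the value function is a set of vectors. Set-valued Bellman's principles are known for multivariate risk measures \cite{FR17}, the mean-risk problem \cite{KR21}, nonzero-sum games \cite{FRZ22} and multi-objective Markov decision processes \cite{FKNR26}. See also \cite{CYZ20} for expectation constraints without an adversary. Cialenco and Kov\'a\v{c}ov\'a \cite{CK24} brought model uncertainty into this theory. They evaluate a strategy by the ideal point supremum of its expected losses. They prove a weak Bellman's principle and, under rectangularity, a strong one. Their family of models is finite and dominated.

We ask whether these principles extend to the nondominated framework. There, the value sets must be defined state by state, and continuation strategies chosen separately at different states must be merged into one measurable strategy. With one objective, the continuation value is a number determined by the state. With two, the controller has to choose a whole function of promised losses, subject to one inequality for each model. This changes the logical status of the principle.

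Our \textbf{first} result, Theorem~\ref{th:convex}, concerns convex problems and assumes that a medial limit exists. This axiom follows from the Continuum Hypothesis (CH), and it has been used before in robust finance \cite{Nut14,BCK19}. We prove the strong principle, attainment of the efficient frontier, and a scalar dual Bellman equation. The sets of models need not be compact or convex, and the loss need not be continuous in the random factors.

The \textbf{second} result, Theorem~\ref{th:fail}, shows that some additional axiom is needed. In a model of ZFC we give a problem with two affine objectives in which the loss vector $(0,0)$ can be guaranteed from every state at time $1$. Yet every strategy at time $0$ has a worst expected loss of at least $1/24$ in one of the objectives. The failure therefore affects the position of the frontier, and taking closures does not remove it.

The \textbf{third} result concerns problems without convexity, which is the generality of \cite{CK24}. Here CH no longer suffices. The weak principle for two objectives and two actions implies that every projective set is measurable (Theorem~\ref{th:proj}). Conversely, from an inaccessible cardinal we obtain a model of ZFC in which the weak principle holds for all problems (Theorem~\ref{th:consistent}). This determines its consistency strength exactly.

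Several of our tools come from earlier work. Medial limits, and their use for separating analytic convex sets of measures, are due to Mokobodzki \cite{Mey73,DM88}. Bartl, Cheridito and Kupper \cite{BCK19} combine them with Choquet's capacitability theorem for a scalar utility problem. Lemma~\ref{lem:key} follows this line of argument. What it adds is measurable dependence on a parameter that ranges over a coanalytic set. The static problem of balancing two worst-case testing errors is treated in \cite{LRR26} by means of finitely additive measures. Promised losses appear as state variables in \cite{BMN14}, and moving scalarization weights in \cite{FR21,KR21}. Lemma~\ref{lem:means}(b) is Larson's argument \cite{Lar09} with an error term. Coding projective sets by Borel constraint problems is familiar in descriptive combinatorics \cite{TV21}. Projective value functions also arise in scalar nonconcave robust problems with a continuum of actions \cite{CF24}, whereas Theorem~\ref{th:proj} uses two actions. The equiconsistency rests on theorems of Solovay \cite{Sol70} and Shelah \cite{She84}.

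Section~\ref{sec:prelim} describes the model and the forms of Bellman's principle. Section~\ref{sec:convex} treats convex problems, and Section~\ref{sec:fail} contains the counterexample. Section~\ref{sec:general} deals with problems without convexity. Section~\ref{sec:example} gives a financial illustration.

Two questions remain open. We do not know whether the \emph{strong} principle for all nonconvex problems is consistent. Nor do we know whether the principle for convex problems implies that a medial limit exists.

\section{Preliminaries}\label{sec:prelim}

For a Polish space $X$, let $\fP(X)$ be the space of Borel probability measures on $X$ with the weak topology. Throughout, \emph{measurable} means universally measurable. This property is preserved by compositions, by taking sections, and by integration against measurable kernels. Analytic sets are measurable. By the Jankov--von Neumann theorem, an analytic relation has a measurable selector on its domain. A function $v$ is upper semianalytic if the sets $\{v\ge c\}$ are analytic. See \cite[Chapter 7]{BS78} and \cite{Kec95} for these facts. Vectors are ordered component-wise, and $\one=(1,\dots,1)$.

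A \emph{problem} with $d$ objectives and horizon $T$ consists of the following data.
\begin{itemize}
\item Nonempty Polish factor spaces $Z_1,\dots,Z_T$ and a nonempty compact action set $A\subseteq\bR^m$. We write $H_t$ for the space of histories $h=(a_0,z_1,\dots,a_{t-1},z_t)$.
\item For $t<T$, nonempty sets $\cQ_t(z_1,\dots,z_t)\subseteq\fP(Z_{t+1})$ with analytic graph. We also write $\cQ_t(h)$, although these sets do not depend on the actions.
\item A bounded Borel loss $\ell:H_T\to\bR^d$.
\end{itemize}
This includes bounded Borel functions of the terminal state of Borel dynamics $S_{t+1}=F(t,S_t,a_t,z_{t+1})$, the form used in \cite{CK24}. The problem is \emph{convex} if $A$ is convex and, for fixed factors, each $\ell_i$ is convex and lower semicontinuous in $(a_0,\dots,a_{T-1})$.

Fix $h\in H_t$. A \emph{strategy} is a sequence $\varphi=(\varphi_t,\dots,\varphi_{T-1})$, where $\varphi_s$ is a measurable $A$-valued function of $(z_{t+1},\dots,z_s)$. The set $\mathbf Q(h)$ of \emph{models} consists of the laws $q_t\otimes\dots\otimes q_{T-1}$, where $q_s$ is a measurable function of $(z_{t+1},\dots,z_s)$ with values in $\cQ_s(z_1,\dots,z_s)$. The family of models is thus rectangular by construction. With $h^\varphi$ denoting the terminal history, the objective is the ideal point
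\[
J(h,\varphi)=\vsup_{Q\in\mathbf Q(h)}\bE^Q[\ell(h^\varphi)]
=\Big(\sup_{Q\in\mathbf Q(h)}\bE^Q[\ell_i(h^\varphi)]\Big)_{i\le d}.
\]
At time $0$ we write $J(\varphi)$.

\subsection{Value sets and Bellman's principles}

The set of guaranteed losses and the upper image are
\[
\cU_t(h)=\{y\in\bR^d: J(h,\varphi)\le y\text{ for some strategy }\varphi\},
\qquad \cP_t(h)=\cl\cU_t(h).
\]
In particular, $\cU_T(h)=\ell(h)+\bR^d_+$. The efficient frontier is the set of minimal points of $\cP_t(h)$.

Let $\cD$ be a set-valued map on $H_{t+1}$. We define $\cR_t(h,a;\cD)$ as the set of $y\in\bR^d$ for which there is a bounded measurable $Y:Z_{t+1}\to\bR^d$ with
\begin{equation}\label{eq:onestep}
Y(z)\in\cD(h,a,z)\ \text{ for all }z,\qquad \int Y\,dq\le y\ \text{ for all }q\in\cQ_t(h).
\end{equation}
Put $\cR_t(h;\cD)=\bigcup_{a\in A}\cR_t(h,a;\cD)$.

\begin{definition}
A problem satisfies
\begin{itemize}
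\item the \emph{strong principle} if $\cR_t(h;\cU_{t+1})=\cU_t(h)$,
\item the \emph{weak principle} if $\cR_t(h;\cU_{t+1})\subseteq\cU_t(h)$,
\item the \emph{approximate weak principle} if $\cR_t(h;\cU_{t+1})\subseteq\cP_t(h)$,
\end{itemize}
in each case for all $t<T$ and $h\in H_t$.
\end{definition}

The first two are the state-by-state counterparts of \cite[Theorem 3.8]{CK24} and of the first inclusion in \cite[Theorem 3.2]{CK24}, with the cone added to the value sets. The third follows from either of them. It also follows from the upper image form $\cR_t(h;\cP_{t+1})\subseteq\cP_t(h)$ of \cite[Proposition 4.7]{CK24}. Our negative results concern this third and weakest form.

\begin{remark}
Suppose that the dual of a closed ordering cone is generated by linearly independent vectors $b_i$, as in \cite[Lemma 2.6]{CK24}. Replacing $\ell$ by $(\ip{b_i}{\ell})_i$ reduces that preorder to the component-wise order.
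\end{remark}

\subsection{Mixtures and medial limits}

Let $\bar\cQ_t(h)$ be the convex set of all mixtures $\int q\,\pi(dq)$, where $\pi$ is a probability measure with $\pi(\cQ_t(h))=1$.

\begin{lemma}\label{lem:mix}
The graph of $\bar\cQ_t$ is analytic. Replacing the sets $\cQ_t$ by $\bar\cQ_t$ changes neither $J$ nor $\cR_t$.
\end{lemma}

\begin{proof}
The set of pairs $(h,\pi)$ with $\pi(\cQ_t(h))=1$ is analytic \cite[Theorem 29.26]{Kec95}, and the barycenter map is continuous. This gives the first claim. The claim about $\cR_t$ is immediate.

Let $\bar q_s(\cdot)$ be a measurable kernel with values in $\bar\cQ_s$. Select the mixing measures measurably, and realize them as images of Lebesgue measure on $[0,1]$. This gives a measurable map $\kappa$ with $\bar q_s(\cdot)=\int_0^1\kappa(\cdot,u)\,du$, whose value at each history lies in $\cQ_s$ for almost every $u$. Wherever $\kappa\notin\cQ_s$, replace it by a fixed measurable selector of $\cQ_s$. By Fubini's theorem, an expectation computed with $\bar q_s$ is an average of expectations computed with the admissible kernels $\kappa(\cdot,u)$. Doing this for one $s$ at a time proves the claim about $J$.
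\end{proof}

A \emph{medial limit} is a linear functional $\med$ on bounded real sequences that lies between $\liminf$ and $\limsup$ and has the following property. For uniformly bounded measurable functions $f_n$ on a Polish space, $\med_n f_n$ is measurable and
\[
\int\med_n f_n\,d\mu=\med_n\int f_n\,d\mu\qquad\text{for every probability measure }\mu.
\]
Medial limits exist under CH \cite{Mey73} and under Martin's Axiom \cite{Nor76}. Their existence is not provable in ZFC \cite{Lar09}. We apply $\med$ to vectors component-wise. It preserves linear inequalities, so the medial limit of a bounded sequence in a closed convex subset of $\bR^k$ lies in that set.

\section{Dynamic programming for convex problems}\label{sec:convex}

\subsection{Analytic families of linear inequalities}

Condition \eqref{eq:onestep} will be written as an infinite family of linear inequalities for $Y$. We first solve such families measurably in a parameter.

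Let $X$ and $Z$ be Polish spaces. A \emph{constraint} is a triple $\gamma=(b,q,c)\in\bR^d\times\fP(Z)\times\bR$. For a measurable $f:Z\to[0,1]^d$, put
\[
g(f,\gamma)=\int\ip bf\,dq-c.
\]

\begin{lemma}\label{lem:key}
Assume that a medial limit exists. Let $\cS$ be a nonempty analytic set of pairs $(x,\gamma)$ with $x\in X$. For each $x$, the following are equivalent, where $f$ ranges over the measurable maps $Z\to[0,1]^d$.
\begin{enumerate}
\item[(i)] There is an $f$ with $g(f,\gamma)\le0$ for all $\gamma\in\cS_x$.
\item[(ii)] $\inf_f\int g(f,\gamma)\,\pi(d\gamma)\le0$ for every probability measure $\pi$ carried by a compact subset of $\cS_x$.
\end{enumerate}
The set $D$ of such $x$ is coanalytic. Moreover, there is a measurable $F:X\times Z\to[0,1]^d$ such that $F(x,\cdot)$ satisfies (i) for every $x\in D$.
\end{lemma}

\begin{proof}
Clearly (i) implies (ii). Write $\cS$ as the image of a continuous map $\sigma\mapsto(x(\sigma),\gamma(\sigma))$ on $\bN^\bN$, and abbreviate $g(f,\sigma)=g(f,\gamma(\sigma))$.

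Embed $Z$ in the Hilbert cube. Let $\cC$ consist of the restrictions to $Z$ of the continuous $[0,1]^d$-valued maps on the cube. This set is convex and has a uniformly dense sequence $(f_m)$. For every $\mu\in\fP(Z)$, it is $L^1(\mu)$-dense among the measurable $[0,1]^d$-valued maps. For $f\in\cC$, the function $g(f,\cdot)$ is continuous. Suppose that $x$ satisfies (ii), and let $\Sigma$ be a nonempty compact subset of $\{\sigma:x(\sigma)=x\}$. Fan's minimax theorem \cite{Fan53} gives
\begin{equation}\label{eq:fan}
\inf_m\max_{\sigma\in\Sigma}g(f_m,\sigma)=\max_{\pi\in\fP(\Sigma)}\inf_{f\in\cC}\int g(f,\sigma)\,\pi(d\sigma)\le0.
\end{equation}

\emph{A rank.} Fix $\varepsilon>0$. For a finite sequence $s$ of natural numbers, put
\[
N_s=\{\sigma:\sigma_j\le s_j\text{ for all }j<|s|\}.
\]
If $sk$ denotes $s$ followed by $k$, then $N_{sk}$ increases to $N_s$ as $k\to\infty$. Define the open sets
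\[
O_{s,m}=X\setminus\cl\{x(\sigma):\sigma\in N_s,\ g(f_m,\sigma)\ge\varepsilon\},\qquad O_s=\bigcup_mO_{s,m}.
\]
Define countable ordinals $r_s(x)$ inductively. If $x\in O_s$, let $r_s(x)=0$. Otherwise let $r_s(x)=\sup_k(r_{sk}(x)+1)$, once all $r_{sk}(x)$ have been defined. If this procedure assigns no value, write $r_s(x)=\infty$. For $\alpha<\omega_1$, the sets
\[
\{r_s\le\alpha\}=O_s\cup\bigcap_k\bigcup_{\beta<\alpha}\{r_{sk}\le\beta\}
\]
are Borel by induction. Also, $r_\emptyset(x)=\infty$ if and only if there is $\tau\in\bN^\bN$ with $x\notin O_{\tau|n}$ for all $n$. Thus $\{r_\emptyset<\infty\}$ is coanalytic.

We claim that (ii) implies $r_\emptyset(x)<\infty$. Suppose that such a $\tau$ exists. The set $\Sigma=\{\sigma\le\tau:x(\sigma)=x\}$ is compact. By \eqref{eq:fan}, or trivially if $\Sigma$ is empty, some $m$ satisfies $g(f_m,\cdot)<\varepsilon$ on $\Sigma$. Since $x\notin O_{\tau|n,m}$, there are $\sigma^n\in N_{\tau|n}$ with $x(\sigma^n)\to x$ and $g(f_m,\sigma^n)\ge\varepsilon$. A diagonal subsequence converges to some $\sigma\le\tau$. Then $\sigma\in\Sigma$ and $g(f_m,\sigma)\ge\varepsilon$, a contradiction.

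\emph{Approximate solutions.} On $\{r_s<\infty\}\times Z$, define by recursion on the rank
\[
F_s(x,z)=\begin{cases}
f_m(z)&\text{if $x\in O_s$, where $m$ is least with $x\in O_{s,m}$},\\
\med_kF_{sk}(x,z)&\text{if $x\notin O_s$}.
\end{cases}
\]
By induction on $\alpha$, the map $F_s$ is measurable on $\{r_s\le\alpha\}\times Z$, and
\[
g(F_s(x,\cdot),\sigma)\le\varepsilon\qquad\text{if } r_s(x)\le\alpha,\ \sigma\in N_s,\ x(\sigma)=x.
\]
For $x\in O_s$, this inequality follows from the definition of $O_{s,m}$. Otherwise it holds because $\sigma\in N_{sk}$ for all large $k$ and $\med$ commutes with integration. Let $F^\varepsilon$ equal $F_\emptyset$ on $\{r_\emptyset<\infty\}\times Z$, and zero elsewhere.

\emph{Joint measurability.} Fix a probability measure on $X\times Z$, with first marginal $\lambda$. For each $s$, the Borel sets $\{r_s=\alpha\}$, $\alpha<\omega_1$, are disjoint. Hence there is one $\alpha$ such that $\lambda(r_s=\alpha)=0$ for all $s$.

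If $\alpha<r_s(x)<\infty$, then $\alpha\le r_{sk}(x)<r_s(x)$ for some $k$. Ordinals cannot decrease forever, so $\alpha\le r_\emptyset(x)<\infty$ implies $r_s(x)=\alpha$ for some $s$. The set of these $x$ is therefore $\lambda$-null. We already know that $F^\varepsilon$ is measurable over $\{r_\emptyset\le\alpha\}$ and over $\{r_\emptyset=\infty\}$. Hence $F^\varepsilon$ is measurable.

Finally, put $F=\med_nF^{1/n}$. Let $D'$ be the coanalytic set of all $x$ for which $r_\emptyset(x)<\infty$ for every $\varepsilon=1/n$. Condition (ii) implies $x\in D'$, and for $x\in D'$ the map $F(x,\cdot)$ satisfies (i). So (i) and (ii) are equivalent, and $D=D'$.
\end{proof}

\subsection{Strong Bellman's principle}

For $\mathbf q=(q^1,\dots,q^d)\in\fP(Z_{t+1})^d$, put $\hat q=\frac1d\sum_iq^i$. Let $\rho(\mathbf q,z)\in[0,d]^d$ be a jointly Borel version of the densities $(dq^i/d\hat q)(z)$. Such a version is obtained by martingale convergence along finite partitions. We write $w\rho$ for the component-wise product. For $w\in\bR^d_+$, consider the recursion
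\begin{equation}\label{eq:dual}
\begin{aligned}
v_T(h,w)&=\ip w{\ell(h)},\\
u_t(h,a,w)&=\sup_{\mathbf q\in\bar\cQ_t(h)^d}\int v_{t+1}\big((h,a,z),\,w\rho(\mathbf q,z)\big)\,\hat q(dz),\\
v_t(h,w)&=\inf_{a\in A}u_t(h,a,w).
\end{aligned}
\end{equation}

\begin{theorem}\label{th:convex}
Assume that a medial limit exists. For every convex problem, the following hold.
\begin{enumerate}
\item[(a)] The strong principle is satisfied.
\item[(b)] Each set $\cU_t(h)$ is closed and convex, and the graph of $\cU_t$ is coanalytic. In particular, every point of the efficient frontier equals $J(h,\varphi)$ for some strategy $\varphi$.
\item[(c)] The recursion \eqref{eq:dual} is well defined, and
\[
v_t(h,w)=\min_{y\in\cU_t(h)}\ip wy,\qquad
\cU_t(h)=\{y:\ip wy\ge v_t(h,w)\text{ for all }w\in\bR^d_+\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
After scaling and translating, we may assume that $\ell$ takes values in $[0,1]^d$. Define backward
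\[
\cB_T=\cU_T,\qquad R_t(h,a)=\cR_t(h,a;\cB_{t+1}),\qquad\cB_t(h)=\bigcup_{a\in A}R_t(h,a).
\]
By induction, all these sets lie in $\bR^d_+$, contain $\one$, and are stable under adding $\bR^d_+$ and under $y\mapsto y\wedge\one$. So we may take $Y$ in \eqref{eq:onestep} to be $[0,1]^d$-valued. We prove (b) and (c) for $\cB_t$, and then show that $\cB_t=\cU_t$, which gives (a).

\emph{Step 1: closedness and convexity.} We claim that, for fixed factors, the sets
\[
\{(a_0,\dots,a_t,y):y\in R_t(h,a_t)\}\quad\text{and}\quad\{(a_0,\dots,a_{t-1},y):y\in\cB_t(h)\}
\]
are closed and convex. For $\cB_T$ this is the assumption on $\ell$. Suppose that it holds for $\cB_{t+1}$. Taking convex combinations of the maps $Y$ shows that the first set is convex. Given a convergent sequence in this set, with associated maps $Y^n$, the map $\med_nY^n$ satisfies \eqref{eq:onestep} for the limit. So the first set is closed. The second set is its projection along the compact set $A$.

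\emph{Step 2: the one-step problem.} As an induction hypothesis, assume that $\cB_{t+1}$ has a coanalytic graph and that $v_{t+1}(h,w)$ is the minimum of $\ip w\cdot$ on $\cB_{t+1}(h)$. Both statements hold at time $T$. This minimum equals the infimum over the rational points of $\cB_{t+1}(h)\cap[0,1]^d$. Hence $\{(h,w,c):v_{t+1}(h,w)\ge c\}$ is analytic, and $u_t$ is well defined.

Fix $(h,a)$, and let $Y$ range over the measurable $[0,1]^d$-valued selectors of $z\mapsto\cB_{t+1}(h,a,z)$. For all $w$ and $\mathbf q$,
\begin{equation}\label{eq:interchange}
\inf_Y\sum_iw_i\int Y_i\,dq^i=\int v_{t+1}\big((h,a,z),w\rho(\mathbf q,z)\big)\,\hat q(dz).
\end{equation}
Indeed, the sum equals $\int\ip{w\rho}{Y}\,d\hat q$, which gives ``$\ge$''. For ``$\le$'', let $Y(z)$ be the first $\varepsilon$-optimal rational point in a fixed enumeration.

Apply Lemma~\ref{lem:key} with the parameter $x=(h,a,y)$ and the constraints
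\begin{align}
\int Y_i\,dq&\le y_i,&&i\le d,\ q\in\cQ_t(h),\label{eq:c1}\\
-\ip w{Y(z)}&\le-c,&&z\in Z_{t+1},\ w\in\bR^d_+,\ c\le v_{t+1}((h,a,z),w).\label{eq:c2}
\end{align}
They form an analytic set. By Step 1 and separation, \eqref{eq:c2} says exactly that $Y$ is a selector of $\cB_{t+1}(h,a,\cdot)$. So the constraints are solvable if and only if $y\in R_t(h,a)$. It follows that $R_t$ has a coanalytic graph. We also obtain a measurable map $Y_t(h,a,y,z)$ that satisfies \eqref{eq:onestep} whenever $y\in R_t(h,a)$.

Next we show that
\begin{equation}\label{eq:Rdual}
R_t(h,a)=\{y:\ip wy\ge u_t(h,a,w)\text{ for all }w\in\bR^d_+\}.
\end{equation}
The inclusion ``$\subseteq$'' follows from \eqref{eq:interchange}. Let $y$ belong to the right side, and let $\pi$ be as in Lemma~\ref{lem:key}(ii). Let $w_i$ be the mass that $\pi$ gives to the constraints \eqref{eq:c1} with index $i$. Let $q^i\in\bar\cQ_t(h)$ be the corresponding normalized mixture, chosen arbitrarily if $w_i=0$. Every selector $Y$ satisfies \eqref{eq:c2}, so \eqref{eq:interchange} gives
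\[
\inf_Y\int g(Y,\gamma)\,\pi(d\gamma)\le\inf_Y\sum_iw_i\Big(\int Y_i\,dq^i-y_i\Big)\le u_t(h,a,w)-\ip wy\le0.
\]
Lemma~\ref{lem:key} now yields $y\in R_t(h,a)$.

By \eqref{eq:interchange}, $u_t(h,a,\cdot)$ is positively homogeneous and Lipschitz. It is also superadditive: given $(w,\mathbf q)$ and $(\tilde w,\tilde{\mathbf q})$, use the laws $(w_iq^i+\tilde w_i\tilde q^i)/(w_i+\tilde w_i)$ for the weight $w+\tilde w$. A continuous superlinear function on $\bR^d_+$ is the infimum of its linear majorants. Hence, by \eqref{eq:Rdual}, $u_t(h,a,w)$ is the infimum of $\ip w\cdot$ on $R_t(h,a)$. Therefore $v_t(h,w)$ is its infimum on $\cB_t(h)$. This infimum is attained on the compact set $\cB_t(h)\cap[0,1]^d$.

\emph{Step 3: the choice of an action.} Let $A_0$ be a countable dense subset of $A$. We claim that
\begin{equation}\label{eq:count}
y\in\cB_t(h)\iff\text{for every $n\ge1$ there is $a\in A_0$ with }y+\tfrac1n\one\in R_t(h,a).
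\end{equation}
The implication ``$\Leftarrow$'' holds because $\cB_t(h)$ is closed. Conversely, let $y\in R_t(h,a)$. The set $(1-\frac1n)a+\frac1nA$ has nonempty interior relative to $A$, so it contains some $a'\in A_0$. Since $\one\in R_t(h,a'')$ for all $a''\in A$, convexity gives $(1-\frac1n)y+\frac1n\one\in R_t(h,a')$. As $y\ge0$, this proves \eqref{eq:count}.

By \eqref{eq:count}, $\cB_t$ has a coanalytic graph, which completes the induction of Step 2. On this graph, let $a^n(h,y)$ be the first element of $A_0$ that satisfies \eqref{eq:count} for $n$. Put $\hat a_t=\med_na^n$. This map is measurable, and $y\in R_t(h,\hat a_t(h,y))$ by Step 1.

\emph{Step 4: $\cB_t\subseteq\cU_t$.} Start from $h_t=h$ and $y_t=y\in\cB_t(h)$, and define
\begin{equation}\label{eq:feedback}
a_s=\hat a_s(h_s,y_s),\qquad y_{s+1}=Y_s(h_s,a_s,y_s,z_{s+1}),\qquad h_{s+1}=(h_s,a_s,z_{s+1}).
\end{equation}
This is a measurable strategy, and $y_s\in\cB_s(h_s)$ along every path. In particular, $\ell(h_T)\le y_T$. By \eqref{eq:onestep}, each component of $(y_s)$ is a supermartingale under every model. Hence $y\in\cU_t(h)$.

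\emph{Step 5: $\cU_t\subseteq\cB_t$.} The conditional worst-case loss of a measurable strategy need not be measurable, so we argue through \eqref{eq:dual}. The integral in \eqref{eq:dual} is upper semianalytic in $(h,a,w,\mathbf q)$. For $\varepsilon>0$, it therefore has a measurable $\varepsilon$-maximizer $\mathbf q_s(h,a,w)\in\bar\cQ_s(h)^d$ at each time $s$ \cite[Propositions 7.48 and 7.50]{BS78}.

Suppose that $J(h,\varphi)\le y$, and fix $w\in\bR^d_+$. Along the histories $h_s$ generated by $\varphi$, put
\[
w^t=w,\qquad\mathbf q_s=\mathbf q_s(h_s,\varphi_s,w^s),\qquad w^{s+1}=w^s\rho(\mathbf q_s,z_{s+1}).
\]
Let $Q^i=q^i_t\otimes\dots\otimes q^i_{T-1}$ and $\hat Q=\hat q_t\otimes\dots\otimes\hat q_{T-1}$. Then $w^T_i=w_i\,dQ^i/d\hat Q$. By the choice of $\mathbf q_s$,
\[
\bE^{\hat Q}[v_{s+1}(h_{s+1},w^{s+1})]\ge\bE^{\hat Q}[v_s(h_s,w^s)]-\varepsilon.
\]
Summing over $s$ and using Lemma~\ref{lem:mix}, we get
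\[
v_t(h,w)-T\varepsilon\le\bE^{\hat Q}[\ip{w^T}{\ell(h_T)}]=\sum_iw_i\bE^{Q^i}[\ell_i(h_T)]\le\ip wy.
\]
Since $\varepsilon$ and $w$ are arbitrary, separation gives $y\in\cB_t(h)$.
\end{proof}

\section{Failure of Bellman's principle in a model of ZFC}\label{sec:fail}

\subsection{Systems of inequalities as control problems}

Let $X$ and $E$ be nonempty Polish spaces, and let $A$ be $[0,1]$ or $\{0,1\}$. Consider inequalities
\begin{equation}\label{eq:ineq}
\sum_{j=1}^kb_jf(e_j)\le c,\qquad\text{where } e_j\in E,\quad\sum_j|b_j|\le1,\quad|c|\le1.
\end{equation}
They form a Polish space, namely a disjoint union over $k$. A \emph{system} $\cS$ is an analytic set of pairs consisting of a point of $X$ and an inequality. An \emph{$\varepsilon$-solution at $x$} is a measurable $f:E\to A$ that satisfies all inequalities in $\cS_x$ with $c+\varepsilon$ in place of $c$. A \emph{solution} is a $0$-solution.

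\begin{lemma}\label{lem:encode}
Let $\cS$ be a system with a solution at every $x\in X$. There is a problem with $d=2$, $T=3$, action set $A$, and a continuous loss that is affine in the actions, with the following properties.
\begin{enumerate}
\item[(a)] $0\in\cU_1(h)$ for every $h\in H_1$. Hence $0\in\cR_0(\,\cdot\,;\cU_1)$.
\item[(b)] If $\delta>0$ and some strategy has $J(\varphi)\le\delta\one$, then there is a measurable $f:X\times E\to A$ such that $f(x,\cdot)$ is a $4\delta$-solution at $x$ for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_1=X$, let $Z_2$ be the disjoint union of $E\times\{-1,1\}$ and $[-1,1]^2$, and let $Z_3$ be a point. Put
\[
\ell=(sa_2,-sa_2)\ \text{ if }z_2=(e,s),\qquad \ell=z_2\ \text{ if }z_2\in[-1,1]^2.
\]
Let $\cQ_0$ be the set of Dirac measures on $X$. Let $\cQ_1(x)$ consist of the laws $\frac12(\delta_{(e,1)}+\delta_{(e,-1)})$, $e\in E$, together with the law
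\[
\frac12\sum_j|b_j|\,\delta_{(e_j,s_j)}+\frac12\Big(1-\sum_j|b_j|\Big)\delta_{(0,0)}+\frac12\delta_{(-c,-1)}
\]
for each inequality \eqref{eq:ineq} in $\cS_x$. Here $s_j=1$ if $b_j\ge0$, and $s_j=-1$ otherwise. The graph of $\cQ_1$ is analytic.

If $f$ is a solution at $x$, play $a_2=f(e)$ at $(e,\pm1)$. Under the laws of the first kind, the expected loss is $0$. Under those of the second kind, it is
\[
\frac12\Big(\sum_jb_jf(e_j)-c,\ -\sum_jb_jf(e_j)-1\Big)\le0.
\]
This proves (a).

For (b), put $f^s(x,e)=\varphi_2(x,(e,s))$. For every $x$ and every $q\in\cQ_1(x)$, some model gives $(z_1,z_2)$ the law $\delta_x\otimes q$. The second objective and the laws of the first kind give $f^{-1}-f^{1}\le2\delta$. The first objective and the laws of the second kind give $\sum_jb_jf^{s_j}(x,e_j)\le c+2\delta$. Together these yield $\sum_jb_jf^{1}(x,e_j)\le c+4\delta$, so we may take $f=f^1$.
\end{proof}

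\subsection{A convex counterexample}

We identify subsets of $\bN$ with points of $2^\bN$, and write $\lambda$ for the coin-tossing measure. By Sierpi\'nski's theorem, a nonprincipal ultrafilter on $\bN$ is not $\lambda$-measurable. Let $\sL$ denote G\"odel's constructible universe. We use two hypotheses.
\begin{itemize}
\item[(FD)] For every proper filter $\mathcal F$ on $\bN$ that contains the cofinite sets, there is a finite-to-one map $\eta:\bN\to\bN$ such that $\{I:\eta^{-1}(I)\in\mathcal F\}$ is the cofinite filter or an ultrafilter.
\item[(NR)] No real is random over $\sL$. That is, every point of $2^\bN$ lies in a $\lambda$-null $G_\delta$ set with a code in $\sL$.
\end{itemize}
Both hold in the Miller model, obtained from $\sL$ by a countable support iteration of Miller forcing of length $\omega_2$. For the filter dichotomy (FD), see \cite{BL89} and \cite[Sections 9 and 11.9]{Bla10}. The iteration has the Laver property and therefore adds no random reals \cite[Chapters 6 and 7]{BJ95}, which gives (NR).

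\begin{lemma}\label{lem:means}
\begin{enumerate}
\item[(a)] Let $\psi$ be a real function on an algebra of subsets of a nonempty set. Suppose that
\[
\sum_jb_j\psi(U_j)\le\max\sum_jb_j1_{U_j}+\varepsilon
\]
for all finite families with $\sum_j|b_j|\le1$. Then $|\psi-m|\le\varepsilon$ for some finitely additive probability $m$.
\item[(b)] Assume (FD). Let $m$ be a finitely additive probability on all subsets of $\bN$. If $|\psi-m|\le\varepsilon$ for a measurable $\psi:2^\bN\to\bR$, then $\lim_km([k,\infty))\le2\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $U_1,\dots,U_k$. By separation, the vector $(\psi(U_j))_j$ is within $\varepsilon$, in the maximum norm, of the convex hull of the values of $(1_{U_j})_j$. So some $m$ works for these sets. The claim follows because the finitely additive probabilities form a compact set under pointwise convergence.

(b) Suppose that $\theta=\lim_km([k,\infty))>2\varepsilon$. Write $m=m_0+\theta m'$, where $m_0(I)=\sum_{n\in I}m(\{n\})$. Then $m_0$ is continuous on $2^\bN$, and $m'$ is a finitely additive probability that vanishes on finite sets. Apply (FD) to the filter $\{m'=1\}$, and put $\mathcal G=\{I:m'(\eta^{-1}(I))=1\}$.

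Take an uncountable family of infinite subsets of $\bN$ with finite pairwise intersections. Only countably many of its members $I$ can have $m'(\eta^{-1}(I))>0$. So $\mathcal G$ is not the cofinite filter, and hence it is a nonprincipal ultrafilter. Then $m'\circ\eta^{-1}$ takes only the values $0$ and $1$, which gives
\[
\mathcal G=\{I:(\psi-m_0)(\eta^{-1}(I))>\theta/2\}.
\]
This set is measurable, contradicting Sierpi\'nski's theorem.
\end{proof}

\begin{theorem}\label{th:fail}
Assume (FD) and (NR). There is a convex problem with $d=2$, $T=3$, $A=[0,1]$, and a continuous loss that is affine in the actions, such that
\[
0\in\cU_1(h)\ \text{ for all }h\in H_1,\qquad\max\{J_1(\varphi),J_2(\varphi)\}\ge\frac1{24}\ \text{ for every strategy }\varphi.
\]
In particular, the approximate weak principle fails.
\end{theorem}

\begin{proof}
\emph{Step 1: a relation with no measurable selector.} Let $X=2^\bN$. Let $R\subseteq X\times2^\bN$ consist of the pairs $(x,\sigma)$ such that $\sigma$ codes
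\begin{itemize}
\item a well-ordering of $\bN$, of type $\alpha$ say, and
\item a real in $\sL_\alpha$ that codes a $\lambda$-null $G_\delta$ set containing $x$.
\end{itemize}
The relation ``$o$ codes a well-ordering of type $\alpha$ and the real $c$ lies in $\sL_\alpha$'' is coanalytic in $(o,c)$; see \cite{Mos09}. So $R$ is coanalytic. By (NR), every section $R_x$ is nonempty. On a Borel subset of $R$, the ordinals $\alpha$ have a countable bound, by the boundedness theorem \cite[Section 31]{Kec95}. Only countably many null sets then occur. Hence
\begin{equation}\label{eq:null}
\text{every Borel subset of $R$ has a $\lambda$-null projection on $X$.}
\end{equation}

\emph{Step 2: the system.} Write the complement of $R$ as the projection of a closed set $W\subseteq X\times2^\bN\times\bN^\bN$. Let $\cK$ be the Polish space of compact subsets of $2^\bN\times\bN^\bN$. For $K\in\cK$, let $K'$ be its projection on $2^\bN$, and let $U_k(K)$ be the union of the cylinders of length $k$ that meet $K'$. These clopen sets decrease to $K'$ and are Borel functions of $K$.

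Let $E$ be the disjoint union of $\cK\times2^\bN$ and the countable set of clopen subsets of $2^\bN$. Let $\cS_x$ consist of the inequalities
\begin{align}
\sum_jb_jf(U_j)&\le\max\sum_jb_j1_{U_j},&&U_j\text{ clopen},\label{eq:s1}\\
\sum_jb_jf(K,I_j)&\le\max\sum_jb_j1_{I_j},&&K\in\cK,\ I_j\subseteq\bN,\label{eq:s2}\\
\tfrac12f(U_k(K))-\tfrac12f(K,[k,\infty))&\le0,&&K\in\cK,\ K\subseteq W_x,\ k\in\bN,\label{eq:s3}
\end{align}
where $\sum_j|b_j|\le1$. This system is analytic.

Given $x$, choose $\sigma\in R_x$. Let $n(K)$ be the least $k$ with $\sigma\notin U_k(K)$, or $0$ if there is none. Put $f(U)=1_U(\sigma)$ and $f(K,I)=1_I(n(K))$. This Borel function satisfies \eqref{eq:s1} and \eqref{eq:s2}. If $K\subseteq W_x$, then $\sigma\notin K'$, so $\sigma\in U_k(K)$ implies $n(K)>k$. This gives \eqref{eq:s3}. Thus there is a solution at every $x$, and we take the problem given by Lemma~\ref{lem:encode}.

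\emph{Step 3: the lower bound.} Suppose that $J(\varphi)\le\delta\one$ with $0<\delta<1/24$. Put $\varepsilon=4\delta$, and let $f$ be given by Lemma~\ref{lem:encode}(b). A finitely additive probability on the clopen sets extends to a Borel probability on $2^\bN$. So by \eqref{eq:s1} and Lemma~\ref{lem:means}(a), for each $x$ there is $p_x\in\fP(2^\bN)$ with
\[
|p_x(U)-f(x,U)|\le\varepsilon\qquad\text{for all clopen }U.
\]
This is a closed relation between $p_x$ and the sequence $(f(x,U))_U$. We may therefore choose $x\mapsto p_x$ to be measurable.

Fix $x$ and a compact $K\subseteq W_x$. By \eqref{eq:s2} and Lemma~\ref{lem:means}(a), the measurable function $f(x,K,\cdot)$ is within $\varepsilon$ of a finitely additive probability $m$. By \eqref{eq:s3}, for every $k$,
\[
m([k,\infty))\ge f(x,K,[k,\infty))-\varepsilon\ge f(x,U_k(K))-3\varepsilon\ge p_x(K')-4\varepsilon.
\]
Lemma~\ref{lem:means}(b) now gives $p_x(K')\le6\varepsilon$.

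By measurable selection, the restriction of $p_x$ to $2^\bN\setminus R_x$ lifts to a measure on $W_x$. The lift is tight, so $p_x(2^\bN\setminus R_x)$ is the supremum of $p_x(K')$ over compact $K\subseteq W_x$. Hence $p_x(R_x)\ge1-6\varepsilon>0$ for every $x$. The measure $\lambda(dx)p_x(d\sigma)$ therefore gives positive mass to $R$, and so to a Borel subset of $R$. This contradicts \eqref{eq:null}.
\end{proof}

\begin{corollary}
If ZFC is consistent, then for each of the three forms of Bellman's principle, the statement that it holds for all convex problems is independent of ZFC. The same is true for the class of convex problems with $d=2$ and $T=3$.
\end{corollary}

\begin{proof}
Under CH all three forms hold, by Theorem~\ref{th:convex}. In the Miller model all three fail, by Theorem~\ref{th:fail}.
\end{proof}

\section{Dynamic programming without convexity}\label{sec:general}

\subsection{Two objectives and two actions}

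\begin{theorem}\label{th:proj}
Suppose that the approximate weak principle holds for all problems with $d=2$, $T=3$, $A=\{0,1\}$ and a continuous loss. Then every projective set is universally measurable.
\end{theorem}

\begin{proof}
View the values $f(e)\in\{0,1\}$ as Boolean variables. A \emph{clause} is a finite disjunction of variables and negated variables. A clause with at most $k$ terms can be written as
\[
\frac1k\Big(\sum_{e\text{ negated}}f(e)-\sum_{e\text{ not negated}}f(e)\Big)\le\frac{n-1}k,
\]
where $n$ is the number of negated terms. If the clause is false, this inequality fails by $1/k$. A \emph{clause system} is a system of such inequalities with a common bound $k$. By Lemma~\ref{lem:encode} with $4\delta<1/k$, the hypothesis has the following consequence.
\begin{itemize}
\item[(G)] If a clause system has a solution at every $x$, then there is a measurable $f$ on $X\times E$ such that $f(x,\cdot)$ is a solution at $x$ for every $x$.
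\end{itemize}
Let $X$ be a finite power of $2^\bN$. Call $B\subseteq X$ \emph{representable} if it is the set of all $x$ at which some fixed clause system has a solution. We show that every projective set is representable.

\emph{Coanalytic sets.} If $B$ is coanalytic, take a single variable, and impose both it and its negation when $x\notin B$.

\emph{Universal quantifiers.} Let $\cS$, with variables in $E$, represent $B\subseteq X\times2^\bN$. Use the variables $2^\bN\times E$. At the parameter $x$, impose $\cS_{(x,\sigma)}$ on $\{\sigma\}\times E$ for every $\sigma$. If this system has a solution, its sections show that $(x,\sigma)\in B$ for all $\sigma$. The converse is (G), applied with $\sigma$ as the parameter. So $\{x:\forall\sigma\ (x,\sigma)\in B\}$ is representable.

\emph{Existential quantifiers.} With $\cS$ and $B$ as before, add to $E$ the variables
\[
\beta_n\ (n\in\bN),\qquad\chi(\sigma)\ (\sigma\in2^\bN),\qquad\upsilon(\sigma,I)\ (\sigma\in2^\bN,\ I\subseteq\bN).
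\]
At the parameter $x$, impose the following clauses for every $\sigma$:
\begin{enumerate}
\item[(1)] $\neg\upsilon(\sigma,\emptyset)$, \ $\upsilon(\sigma,I)\vee\upsilon(\sigma,\bN\setminus I)$, \ and \ $\upsilon(\sigma,I)\wedge\upsilon(\sigma,I')\Rightarrow\upsilon(\sigma,I\cap I')$, for all $I,I'$;
\item[(2)] $\chi(\sigma)\wedge\upsilon(\sigma,\{n\})\Rightarrow\beta_n\ne\sigma_n$, for all $n$;
\item[(3)] $\chi(\sigma)\vee C$, for every clause $C\in\cS_{(x,\sigma)}$.
\end{enumerate}
This is again a clause system. Consider a solution at $x$. By (1), each $\upsilon(\sigma,\cdot)$ is the indicator of an ultrafilter. This ultrafilter is measurable, hence principal. By (2), $\chi(\sigma)=1$ then implies $\beta\ne\sigma$, where $\beta=(\beta_n)$. So $\chi(\beta)=0$, and by (3) the original variables solve $\cS_{(x,\beta)}$. We have shown that
\begin{equation}\label{eq:witness}
(x,\beta)\in B\quad\text{for every solution at }x.
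\end{equation}
Conversely, let $(x,\beta)\in B$, and take a solution of $\cS_{(x,\beta)}$. Put $\chi(\sigma)=1$ exactly when $\sigma\ne\beta$. Let $\upsilon(\sigma,\cdot)$ be the principal ultrafilter at the first coordinate where $\sigma$ and $\beta$ differ, or at $0$ if $\sigma=\beta$. This satisfies (1)--(3). So $\{x:\exists\sigma\ (x,\sigma)\in B\}$ is representable.

It follows that all projective sets are representable. Now let $P\subseteq2^\bN$ be projective, and apply the last construction to the projective set $B=\{(x,\sigma):\sigma_0=1_P(x)\}$. The resulting system has a solution at every $x$. By (G), the solutions can be chosen jointly measurable. By \eqref{eq:witness}, the variable $\beta_0$ equals $1_P(x)$. Hence $P$ is measurable. The claim for other Polish spaces follows by Borel isomorphism.
\end{proof}

\begin{remark}
In $\sL$, CH holds and there is a nonmeasurable projective set. So convexity cannot be dropped from Theorem~\ref{th:convex}, even for two actions.
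\end{remark}

\subsection{Weak Bellman's principle}

Start from a model of ZFC with an inaccessible cardinal, and make this cardinal $\omega_1$ by the L\'evy collapse. Let $M$ be the inner model $\sL(\bR)$ of the extension. It satisfies ZF and dependent choice, and it has a definable surjection $\Phi:\mathrm{Ord}\times\bR\to M$. We use the following part of \cite[Theorem 1]{Sol70}.
\begin{itemize}
\item[(S)] Let $R\in M$ be a subset of a product $X\times X'$ of Polish spaces with all sections $R_x$ nonempty, and let $\mu\in\fP(X)$. Then $R$ has a Borel selector on a Borel set of full $\mu$-measure.
\end{itemize}
Solovay states this for Lebesgue measure, in a model that contains $M$ and has the same reals. The case of a general $\mu$ follows from the isomorphism theorem for measures, with countable choice for the atoms.

Now force over $M$ with the functions from countable ordinals to $\bR$, ordered by extension, and call the generic extension $N$. We represent conditions by reals that code them. Every countable chain of conditions has a common extension, so $N$ has the same reals as $M$. The generic filter enumerates the reals in length $\omega_1$. In view of $\Phi$, it follows that $N$ satisfies ZFC and CH. We work in $N$ until the end of the proof of Theorem~\ref{th:consistent}.

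\begin{lemma}\label{lem:select}
Every relation $R\in M$ between Polish spaces has a measurable domain and a measurable selector on that domain.
\end{lemma}

\begin{proof}
Suppose first that all sections are nonempty. Enumerate $\fP(X)$ as $(\mu_\alpha)_{\alpha<\omega_1}$. By (S), there is a Borel selector $f_\alpha$ on a Borel set $X_\alpha$ with $\mu_\alpha(X_\alpha)=1$. The Dirac measures show that the sets $X_\alpha$ cover $X$. Put $f(x)=f_\alpha(x)$, where $\alpha$ is least with $x\in X_\alpha$. Then $f$ is Borel on each set $\bigcup_{\beta\le\alpha}X_\beta$, and hence measurable.

For a general $R$, apply this to $R$ extended by a constant outside its domain, and to the graph of the indicator of the domain.
\end{proof}

The next lemma selects measurable \emph{functions} measurably in a parameter. Let $X,E,\bK$ be nonempty Polish spaces, and let $\Gamma\in M$ be a subset of $X\times\fP(E\times\bK)$. Call $f:E\to\bK$ \emph{good at $x$} if it is measurable and, for every $\mu\in\fP(E)$, the image of $\mu$ under $e\mapsto(e,f(e))$ lies in $\Gamma_x$.

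\begin{lemma}\label{lem:glue}
There is a measurable $G:X\times E\to\bK$ such that $G(x,\cdot)$ is good at $x$ whenever some function is good at $x$.
\end{lemma}

\begin{proof}
Let $D$ be the set of $x$ for which there are an ordinal $\xi$, a real $r$ and a condition $p$ such that $\Phi(\xi,r)$ is a name that $p$ forces to be good at $x$. By the forcing theorem, $D\in M$, and $D$ contains every $x$ that has a good function in $N$. For $x\in D$, let $\xi(x)$ be the least such ordinal, and put $\tau_{x,r}=\Phi(\xi(x),r)$. By Lemma~\ref{lem:select}, $D$ is measurable. The same lemma gives measurable maps $r$ and $p_*$ on $D$ such that $p_*(x)$ forces $\tau_{x,r(x)}$ to be good at $x$.

Consider the relation that assigns to $(x,r,(p_n)_n,\mu)$ all pairs $(p,(K_n)_n)$ with these properties:
\begin{itemize}
\item $p$ is a condition that extends every $p_n$;
\item the $K_n$ are compact subsets of $E\times\bK$ whose projections cover $\mu$-almost all of $E$;
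\item $p$ forces that every $K_n$ is contained in the graph of $\tau_{x,r}$.
\end{itemize}
This relation belongs to $M$. Its section is nonempty if the $p_n$ form a chain and one of them forces $\tau_{x,r}$ to be good. Indeed, by Lusin's theorem, a common extension of the chain forces that a suitable sequence $(K_n)$ exists. This sequence is coded by a real, and no reals are added, so a further extension decides it. Fix a measurable selector of this relation.

By CH, enumerate all Borel kernels from $X$ to $E$ as $(k_\alpha)_{\alpha<\omega_1}$. We define measurable maps $p_\alpha$ and $K^\alpha_n$ on $D$ by recursion. At stage $\alpha$, list $p_*(x)$ and the $p_\beta(x)$, $\beta<\alpha$, as a sequence, in an order that does not depend on $x$. Apply the selector to $x$, $r(x)$, this sequence and $k_\alpha(x)$. Call the result $(p_\alpha(x),(K^\alpha_n(x))_n)$.

Fix $x\in D$. For any two of the sets $K^\alpha_n(x)$, a single condition forces both into the graph of the same function. Hence the union of all these sets is the graph of a function $G(x,\cdot)$. It is defined on all of $E$, because the constant kernels $\delta_e$ occur in the enumeration.

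Given $\mu\in\fP(E)$, choose $\alpha$ with $k_\alpha\equiv\mu$. The sets $K^\alpha_n(x)$ show that $G(x,\cdot)$ is $\mu$-measurable. They also determine the image $\pi$ of $\mu$ under $e\mapsto(e,G(x,e))$. The condition $p_\alpha(x)$ forces $\pi$ to be the corresponding image for the good function $\tau_{x,r(x)}$, and so it forces $\pi\in\Gamma_x$. Since $\pi$ and $\Gamma$ belong to $M$, we do have $\pi\in\Gamma_x$. Thus $G(x,\cdot)$ is good at $x$.

Let $G$ be constant outside $D\times E$. It remains to prove joint measurability. Every probability measure on $X\times E$ has the form $\nu\otimes k_\alpha$ for some $\nu\in\fP(X)$ and some $\alpha$. Choose a Borel set $X_0\subseteq D$ with $\nu(D\setminus X_0)=0$ on which the maps $K^\alpha_n$, $n\in\bN$, are Borel. Then
\[
\Big\{(x,e,v):x\in X_0,\ (e,v)\in\bigcup_nK^\alpha_n(x)\Big\}
\]
is a Borel subset of the graph of $G$. Its projection covers almost all of $D\times E$. So $G$ is $\nu\otimes k_\alpha$-measurable.
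\end{proof}

\begin{theorem}\label{th:consistent}
In the model $N$, every problem satisfies the weak principle.
\end{theorem}

\begin{proof}
The inclusion is immediate for $t=T-1$, so let $t<T-1$. Put
\[
X=H_{t+1}\times\bR^d,\qquad E=Z_{t+2}\times\dots\times Z_T,\qquad\bK=A^{T-t-1}.
\]
Let $\Gamma_{(h,y)}$ consist of the measures $\pi\in\fP(E\times\bK)$ with the following two properties.
\begin{itemize}
\item For $\pi\otimes\pi$-almost every pair of points and every $s$, if the factors agree up to time $s$, then the actions at time $s$ agree.
\item If the marginal of $\pi$ on $E$ lies in $\mathbf Q(h)$, then $\int\ell(h,\cdot)\,d\pi\le y$.
\end{itemize}
A law lies in $\mathbf Q(h)$ exactly when it has a Borel disintegration whose kernels lie in the sets $\cQ_s$ almost surely. So $\Gamma$ is projective, and it belongs to $M$. Applied to two-point measures, the first property says that a good function is nonanticipative. Thus the good functions at $(h,y)$ are exactly the strategies $\varphi$ with $J(h,\varphi)\le y$. Let $G$ be given by Lemma~\ref{lem:glue}.

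Now let $h\in H_t$ and $y\in\cR_t(h,a;\cU_{t+1})$, with $Y$ as in \eqref{eq:onestep}. Play $a$ at time $t$. After observing $z_{t+1}=z$, follow the strategy $G\big(((h,a,z),Y(z)),\cdot\big)$. This defines a measurable strategy. Consider a model with first kernel $q$. Its remaining kernels form a model in $\mathbf Q(h,a,z)$ for every $z$. The expected loss is therefore at most $\int Y\,dq\le y$, and so $y\in\cU_t(h)$.
\end{proof}

\begin{corollary}
The following extensions of ZFC are equiconsistent.
\begin{enumerate}
\item[(i)] There is an inaccessible cardinal.
\item[(ii)] Every problem satisfies the weak principle, and every convex problem satisfies the strong principle.
\item[(iii)] Every problem with $d=2$, $T=3$, $A=\{0,1\}$ and a continuous loss satisfies the approximate weak principle.
\end{enumerate}
\end{corollary}

\begin{proof}
From a model of (i) we obtain $N$. It satisfies CH, and hence it satisfies (ii) by Theorems~\ref{th:consistent} and~\ref{th:convex}. Clearly (ii) implies (iii). By Theorem~\ref{th:proj}, (iii) implies that all $\boldsymbol\Sigma^1_3$ sets of reals are Lebesgue measurable. Shelah \cite{She84} proved that $\omega_1$ is then inaccessible in $\sL$. So $\sL$ is a model of (i).
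\end{proof}

\section{Example}\label{sec:example}

\begin{example}
An investor holds the amount $a_t\in[-1,1]$ in an asset with returns $z_{t+1}\in[-\frac12,\frac12]$. The terminal wealth is $S_T=s+\sum_{t<T}a_tz_{t+1}$. The conditional mean of each return is only known to lie in $[-\mu,\mu]$, and its conditional variance in $[\sigma_1^2,\sigma_2^2]$, where $0<\sigma_1<\sigma_2\le\frac12$. The resulting set $\cQ_t$ contains the uncountably many mutually singular laws $\frac12(\delta_\sigma+\delta_{-\sigma})$, $\sigma\in[\sigma_1,\sigma_2]$. It is therefore not dominated.

Let $\xi_1,\dots,\xi_d$ be bounded Borel liabilities, such as digital or barrier payoffs, and take the shortfalls $\ell_i=(\xi_i-S_T)^+$ as objectives. This problem is convex. If a medial limit exists, Theorem~\ref{th:convex} shows that every efficient vector of worst expected shortfalls is attained by a feedback rule \eqref{eq:feedback}. In particular, the problem of minimizing one worst expected shortfall subject to bounds on the others has a solution whenever it is feasible.

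The frontier is given by \eqref{eq:dual}. With a single model we would have $\rho=\one$, and \eqref{eq:dual} would be the ordinary Bellman equation for a fixed weighted sum of the losses. Under uncertainty, each objective has its own worst-case model. After each observation, the weights shift towards the objectives whose worst-case models made that observation more likely.
\end{example}

\begin{thebibliography}{FKNR26}
\small
\bibitem[BCK19]{BCK19} D.~Bartl, P.~Cheridito, and M.~Kupper. Robust expected utility maximization with medial limits. \emph{J. Math. Anal. Appl.}, 471:752--775, 2019.
\bibitem[BJ95]{BJ95} T.~Bartoszy\'nski and H.~Judah. \emph{Set Theory: On the Structure of the Real Line}. A K Peters, 1995.
\bibitem[BL89]{BL89} A.~Blass and C.~Laflamme. Consistency results about filters and the number of inequivalent growth types. \emph{J. Symbolic Logic}, 54:50--56, 1989.
\bibitem[Bla10]{Bla10} A.~Blass. Combinatorial cardinal characteristics of the continuum. In \emph{Handbook of Set Theory}. Springer, 2010.
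\bibitem[BMN14]{BMN14} B.~Bouchard, L.~Moreau, and M.~Nutz. Stochastic target games with controlled loss. \emph{Ann. Appl. Probab.}, 24:899--934, 2014.
\bibitem[BN15]{BN15} B.~Bouchard and M.~Nutz. Arbitrage and duality in nondominated discrete-time models. \emph{Ann. Appl. Probab.}, 25:823--859, 2015.
\bibitem[BS78]{BS78} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
\bibitem[CF24]{CF24} L.~Carassus and M.~Ferhoune. Nonconcave robust utility maximization under projective determinacy. Preprint, 2024.
\bibitem[CK24]{CK24} I.~Cialenco and G.~Kov\'a\v{c}ov\'a. Vector-valued robust stochastic control. Preprint arXiv:2407.00266, 2024.
\bibitem[CYZ20]{CYZ20} Y.-L. Chow, X.~Yu, and C.~Zhou. On dynamic programming principle for stochastic control under expectation constraints. \emph{J. Optim. Theory Appl.}, 185:803--818, 2020.
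\bibitem[DM88]{DM88} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential C}. North-Holland, 1988.
\bibitem[Fan53]{Fan53} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA}, 39:42--47, 1953.
\bibitem[FKNR26]{FKNR26} Z.~Feinstein, G.~Kov\'a\v{c}ov\'a, A.~Neufeld, and B.~Rudloff. Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. Preprint arXiv:2611.12663, 2026.
\bibitem[FR17]{FR17} Z.~Feinstein and B.~Rudloff. A recursive algorithm for multivariate risk measures and a set-valued Bellman's principle. \emph{J. Global Optim.}, 68:47--69, 2017.
\bibitem[FR21]{FR21} Z.~Feinstein and B.~Rudloff. Time consistency for scalar multivariate risk measures. \emph{Stat. Risk Model.}, 38:71--90, 2021.
\bibitem[FRZ22]{FRZ22} Z.~Feinstein, B.~Rudloff, and J.~Zhang. Dynamic set values for nonzero-sum games with multiple equilibriums. \emph{Math. Oper. Res.}, 47:616--642, 2022.
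\bibitem[Kec95]{Kec95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[KR21]{KR21} G.~Kov\'a\v{c}ov\'a and B.~Rudloff. Time consistency of the mean-risk problem. \emph{Oper. Res.}, 69:1100--1117, 2021.
\bibitem[Lar09]{Lar09} P.~B. Larson. The filter dichotomy and medial limits. \emph{J. Math. Log.}, 9:159--165, 2009.
\bibitem[LRR26]{LRR26} M.~Larsson, A.~Ramdas, and J.~Ruf. A complete characterization of testable hypotheses. Preprint arXiv:2601.05217, 2026.
\bibitem[Mey73]{Mey73} P.-A. Meyer. Limites m\'ediales, d'apr\`es Mokobodzki. In \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Math. 321, pages 198--204. Springer, 1973.
\bibitem[Mos09]{Mos09} Y.~N. Moschovakis. \emph{Descriptive Set Theory}. American Mathematical Society, second edition, 2009.
\bibitem[Nor76]{Nor76} D.~Normann. Martin's axiom and medial functions. \emph{Math. Scand.}, 38:167--176, 1976.
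\bibitem[Nut14]{Nut14} M.~Nutz. Superreplication under model uncertainty in discrete time. \emph{Finance Stoch.}, 18:791--803, 2014.
\bibitem[Nut16]{Nut16} M.~Nutz. Utility maximization under model uncertainty in discrete time. \emph{Math. Finance}, 26:252--268, 2016.
\bibitem[She84]{She84} S.~Shelah. Can you take Solovay's inaccessible away? \emph{Israel J. Math.}, 48:1--47, 1984.
\bibitem[Sol70]{Sol70} R.~M. Solovay. A model of set-theory in which every set of reals is Lebesgue measurable. \emph{Ann. of Math.}, 92:1--56, 1970.
\bibitem[TV21]{TV21} S.~Todor\v{c}evi\'c and Z.~Vidny\'anszky. A complexity problem for Borel graphs. \emph{Invent. Math.}, 226:225--249, 2021.
\end{thebibliography}

\end{document}
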